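\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standassum}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

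\title{Robust Time-inconsistent Linear-Quadratic Controls:\\ A Short Proof of Equilibrium at Almost Every Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Pun and Wong gave sufficient conditions for an open-loop equilibrium of a robust time-inconsistent linear-quadratic game. Under their standing assumptions, we give a short proof that these conditions imply the equilibrium inequalities at almost every time. A tangent-line inequality and a change of measure handle the adversary, and an exact quadratic expansion handles the decision-maker. The argument also removes an ordering assumption on the terminal weights and weakens the second-order condition. The inequalities hold at every time for deterministic distortions and bounded deterministic linear feedback in a homogeneous model, which covers their applications. In general ``almost every'' cannot be replaced by ``every'': we give a counterexample for each player.
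\\[2ex]
\noindent\textbf{Keywords:} Equilibrium controls, time inconsistency, model uncertainty, backward stochastic differential equation, maximal inequality
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 91A15, 49N10, 93E20, 60H10
\end{abstract}

\section{Introduction}

A decision-maker (DM) who distrusts her model may plan against an adversary who distorts the probability measure. If her objective contains a variance or depends on the current state, it is also time-inconsistent. One then looks for controls that neither player can improve, to first order, by a deviation of short duration. Hu, Jin and Zhou \cite{hjz12,hjz17} developed this open-loop notion for linear-quadratic (LQ) problems without ambiguity. Han, Pun and Wong \cite{hpw} extended it to a game between the DM and the adversary. Their main result \cite[Theorems 3.1 and 3.2]{hpw} consists of one sufficient condition for each player.

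The proof in \cite{hpw}, the only one we know of, follows Peng's maximum principle \cite{p90}. It treats the density of the distorted measure as a second state and expands both states to second order. This takes four variational equations, a remainder process and five moment estimates. It arrives at averages of two-parameter processes $\Lambda(s;t)$ over $s\in[t,t+\eps]$. The last step, from the hypothesis $\Lambda(t,t)=0$ on the diagonal to the vanishing of these averages, is not carried out there.

In this paper, we give a shorter proof that includes the last step. For the adversary, we bound the concave part of the objective by its tangent and write the adjoint equation under the perturbed measure. The density is never expanded. For the DM, we use the actual difference of the two states, for which one Gronwall bound suffices. In both cases the hypothesis turns the leading term into a square-integrable process multiplied by an increment of a continuous process. The Hardy--Littlewood maximal inequality shows that its average vanishes at almost every $t$.

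The quantifier on $t$ needs comment. The definition of equilibrium in \cite{hpw} asks for two inequalities ``for $t\in[0,T)$''. \emph{If this means every $t$, then both theorems of \cite{hpw} are false}, as Propositions \ref{prop:h} and \ref{prop:u} show. We prove them for all $t$ outside an explicit Lebesgue null set, which does not depend on the deviation. No hypothesis is added. The null set is empty in the setting of \cite[Corollary 3.3]{hpw} and for the equilibria constructed in \cite[Section 4]{hpw}. In one respect our result is stronger. The second-order adjoint process may always be built from the terminal weight $G$, whereas \cite{hpw} either uses $G-\nu$ and assumes $G\succeq\nu$, or assumes $C^j=0$.

The ingredients have precedents. Changing the measure in a linear backward stochastic differential equation (BSDE) is the comparison argument of El Karoui, Peng and Quenez \cite{epq97}. Linearizing a squared mean underlies the embedding method of Zhou and Li \cite{zl00}. Exact expansions of quadratic costs are standard in LQ theory, and Wang \cite{wang20} used them for time-inconsistent problems without ambiguity. Lemma \ref{lem:affine} adapts the separation of the two time parameters in \cite[Proposition 3.3]{hjz17}. The coefficient of the $t$-dependent factor is bounded there. Here it need not be bounded, and this causes the exceptional times. Hamaguchi \cite{ham21} pointed out that diagonal values of adjoint processes require a careful definition.

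Section \ref{sec:form} recalls the model, and Section \ref{sec:suff} states the results. Section \ref{sec:ex} describes the counterexamples, and Section \ref{sec:con} gives closing comments. The proofs are collected in Appendix \ref{sec:app}.

\section{Problem Formulation}\label{sec:form}

Let $W=(W_1,\dots,W_d)'$ be a Brownian motion on $[0,T]$ under $\p$, with completed filtration $\F=(\cF_t)$. We write
\begin{itemize}
\item $\E$ and $\E_t$ for the expectation and the $\cF_t$-conditional expectation under $\p$;
\item $L^p_\F$ for the progressively measurable processes with $\E\int|a_s|^p\,ds<\infty$;
\item $\cS^p$ for the continuous adapted processes with $\E\sup_s|a_s|^p<\infty$;
\item $\mathbb S^k$ for the symmetric $k\times k$ matrices, with the semidefinite order $\succeq$.
\end{itemize}
Sums over $j$ run from $1$ to $d$, and $c$ is a generic constant. For processes, ``a.e.'' refers to $ds\otimes d\p$.

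\subsection{The Models and the Controls}

A pair $(h,u)$ is \emph{admissible} if $h$ is a bounded progressively measurable $\R^d$-valued process and $u\in L^4_\F$ is $\R^l$-valued. In \cite{hpw}, moments are required to be bounded over a family of equivalent measures. We need them only under $\p$, so all controls and perturbations allowed there are allowed here. The state solves
\begin{equation}\label{eq:state}
dX_s=(A_sX_s+B_s'u_s+b_s)\,ds+\sum_j(C^j_sX_s+D^j_su_s+\sigma^j_s)\,dW_{js},\qquad X_0=x_0\in\R^n.
\end{equation}
The adversary selects the measure $d\q^h=\zeta^h_T\,d\p$, where
\[
\zeta^h_s=\exp\Big(\int_0^sh_r'\,dW_r-\frac12\int_0^s|h_r|^2dr\Big),\qquad \zeta^h(s;t):=\zeta^h_s/\zeta^h_t .
\]
Then $W^h=W-\int_0^\cdot h_s\,ds$ is a $\q^h$-Brownian motion. With $\E^h_t$ the conditional expectation under $\q^h$, the objective at time $t$ and state $x_t$ is
\begin{align}
J(t,x_t;u,h)={}&\E^h_t\Big[\int_t^Tf(X_s,u_s,h_s,s)\,ds+\frac12\ang{GX_T,X_T}\Big]\nonumber\\
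&-\frac12\ang{\nu\E^h_t[X_T],\E^h_t[X_T]}-\ang{\mu_1x_t+\mu_2,\E^h_t[X_T]}.\label{eq:obj}
\end{align}
Here $X$ solves \eqref{eq:state} from $X_t=x_t$,
\[
f(x,u,h,s)=\tfrac12\big(\ang{Q_sx,x}+\ang{R_su,u}-h'\Phi(x,u)h\big),
\]
and $\Phi(x,u)$ is the diagonal matrix with entries $\ang{\Xi_{1,j}x,x}+\ang{\Xi_{2,j}u,u}+\xi_{3,j}$. The assumptions are those of \cite{hpw}.

\begin{standassum}\label{assum}
All coefficients are deterministic. The functions $A,B,C^j,D^j,Q,R$ are essentially bounded, and $b,\sigma^j\in L^4(0,T)$. The other coefficients are constant. The matrices $Q,R,G,\nu,\Xi_{1,j},\Xi_{2,j}$ are symmetric and positive semidefinite, and $\xi_{3,j}\ge0$.
\end{standassum}

Fix an admissible pair $(h^*,u^*)$ with state $X^*$. A star marks quantities evaluated along this pair, as in $\zeta^*$, $\E^*_t$, $f^*_s$ and $\Phi^*_s$. Abbreviate $J_t(u,h)=J(t,X^*_t;u,h)$. For $\cF_t$-measurable $\eta\in L^\infty(\p)$ and $v\in L^4(\p)$, put
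\[
h^{t,\eps,\eta}=h^*+\eta\id_{[t,t+\eps)},\qquad u^{t,\eps,v}=u^*+v\id_{[t,t+\eps)}.
\]

\begin{definition}
The pair $(h^*,u^*)$ is an equilibrium at time $t\in[0,T)$ if, for all such $\eta$ and $v$,
\begin{align}
\limsup_{\eps\downarrow0}\ \eps^{-1}\big(J_t(u^*,h^{t,\eps,\eta})-J_t(u^*,h^*)\big)&\le0\quad\text{a.s.},\label{ineq:h}\\
\liminf_{\eps\downarrow0}\ \eps^{-1}\big(J_t(u^{t,\eps,v},h^*)-J_t(u^*,h^*)\big)&\ge0\quad\text{a.s.}\label{ineq:u}
\end{align}
\end{definition}

A random quantity is called $o(\eps)$ if its modulus is at most $\eps r_\eps$, where $r_\eps$ decreases to zero a.s.\ as $\eps\downarrow0$. Because these bounds are monotone, the limits above may be read along any sequence or as essential limits.

\subsection{Classical Tools}

We use the basic rules of stochastic calculus and the following facts.
\begin{itemize}
\item[(T1)] For admissible $(h,u)$, we have $X\in\cS^4$ and $\zeta^h(\cdot;t)\in\cS^p$ for all $p<\infty$; see \cite[Chapter 1]{yz99}. Also, $\E_t[\zeta^h(s;t)^2]\le e^{\|h\|_\infty^2(s-t)}$.
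\item[(T2)] A continuous local martingale starting at zero is a martingale if the square root of its total quadratic variation is integrable (Burkholder--Davis--Gundy). In particular, $\int k'dW^h$ is a $\q^h$-martingale for $k\in L^2_\F$, since $\E[\zeta^h_T(\int|k|^2ds)^{1/2}]<\infty$ by Cauchy--Schwarz.
\item[(T3)] A linear BSDE with bounded coefficients, a terminal value in $L^2(\p)$ and a source term in $L^2_\F$ has a unique solution in $\cS^2\times L^2_\F$; see \cite[Chapter 7, Theorem 2.2]{yz99}.
\item[(T4)] For $a\in L^2(0,T)$, the maximal function
\[
\hat a_t:=\sup_{0<\eps\le T-t}\frac1\eps\int_t^{t+\eps}|a_s|\,ds
\]
satisfies $\int_0^T\hat a_t^2\,dt\le c\int_0^T|a_s|^2ds$ with a universal constant $c$; see \cite{hl30}.
\end{itemize}

\section{Sufficient Conditions}\label{sec:suff}

Set
\[
m_s=\E^*_s[X^*_T],\qquad \theta_s=\nu m_s+\mu_1X^*_s+\mu_2,
\]
\[
\tilde Q_s=Q_s-\sum_j(h^*_{js})^2\Xi_{1,j},\qquad \tilde R_s=R_s-\sum_j(h^*_{js})^2\Xi_{2,j}.
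\]
By (T1) and Cauchy--Schwarz, $|m_s|^2\le c\,\E_s|X^*_T|^2$. Doob's inequality then gives $\theta\in\cS^4$.

Fix any $G_0\in\mathbb S^n$ with $G_0\preceq G$. For each $t$, the adjoint processes solve the following BSDEs on $[t,T]$, in which the arguments $s$ and $(s;t)$ are mostly suppressed:
\begin{align}
&\left\{\begin{aligned}
dp^\zeta&=-\big((h^*)'k^\zeta+f^*\big)ds+(k^\zeta)'dW,\\
p^\zeta(T;t)&=\tfrac12\ang{GX^*_T,X^*_T}-\ang{\theta_t,X^*_T},
\end{aligned}\right.\label{eq:pz}\\[1ex]
&\left\{\begin{aligned}
dp^x&=-\Big(A'p^x+\sum_j(C^j)'k^{x,j}+\zeta^*(s;t)\tilde QX^*\Big)ds+\sum_jk^{x,j}dW_j,\\
p^x(T;t)&=\zeta^*(T;t)(GX^*_T-\theta_t),
\end{aligned}\right.\label{eq:px}\\[1ex]
&\left\{\begin{aligned}
dP&=-\Big(A'P+PA+\sum_j\big[(C^j)'PC^j+(C^j)'K^j+K^jC^j\big]\\
&\hspace{3em}+\zeta^*(s;t)\tilde Q\Big)ds+\sum_jK^jdW_j,\\
P(T;t)&=\zeta^*(T;t)G_0.
\end{aligned}\right.\label{eq:P}
\end{align}
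They are well posed by (T1) and (T3), and $P,K^j$ take values in $\mathbb S^n$. With $G_0=G-\nu$, they are the adjoint equations of \cite{hpw}. As in that paper, define
\begin{align*}
\Lambda^\zeta(s;t)&=\zeta^*(s;t)\big(k^\zeta(s;t)-\Phi^*_sh^*_s\big),\\
\Lambda^x(s;t)&=B_sp^x(s;t)+\sum_j(D^j_s)'k^{x,j}(s;t)+\zeta^*(s;t)\tilde R_su^*_s,\\
\Sigma(s;t)&=\zeta^*(s;t)\tilde R_s+\sum_j(D^j_s)'P(s;t)D^j_s .
\end{align*}

Two processes, $z$ and $\Gamma$, describe how these quantities depend on $t$. By (T2) and (T3), there is an $\R^{n\times d}$-valued $z\in L^2_\F$ with $dm_s=z_s(dW_s-h^*_s\,ds)$. Let $(\Psi,(\Theta^j)_j)$ be the $\R^{n\times n}$-valued solution of
\[
d\Psi=-\Big(A'\Psi+\sum_j(C^j)'\Theta^j\Big)ds+\sum_j\Theta^jdW_j,\qquad\Psi_T=\zeta^*_TI,
\]
and put $\Gamma=B\Psi+\sum_j(D^j)'\Theta^j\in L^2_\F$.

\begin{lemma}\label{lem:affine}
For each $t\in[0,T)$, a.e.\ on $[t,T]\times\Omega$,
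\begin{equation}\label{eq:affine}
\begin{aligned}
k^\zeta(s;t)&=k^\zeta(s;0)-z_s'(\theta_t-\theta_0),\\
\zeta^*_t\Lambda^x(s;t)&=\Lambda^x(s;0)-\Gamma_s(\theta_t-\theta_0),\\
\zeta^*_t\Sigma(s;t)&=\Sigma(s;0).
\end{aligned}
\end{equation}
\end{lemma}

A BSDE determines its martingale integrand only for almost every $s$, so a version must be chosen before one sets $s=t$. We take the versions given by \eqref{eq:affine}. Any other versions that are continuous in $t\in[0,s]$, such as the explicit ones in \cite[Section 4]{hpw}, have the same diagonal a.e. Indeed, they agree with ours at all rational $t<s$, and we may let $t\uparrow s$.

For $a\in L^2_\F$, define the set of \emph{regular times}
\[
\cT(a)=\{t\in[0,T):\E[\hat a_t^2]<\infty\}.
\]

\begin{lemma}\label{lem:max}
The set $\cT(a)$ has full Lebesgue measure in $[0,T)$. If $t\in\cT(a)$ and $\chi\in\cS^2$ is a process on $[t,T]$ with $\chi_t=0$, then $\E_t\int_t^{t+\eps}|a_s||\chi_s|\,ds=o(\eps)$.
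\end{lemma}

We can now state the conditions for the two players. Both theorems hold for any admissible pair under Standing Assumption \ref{assum}.

\begin{theorem}\label{thm:h}
If $\Lambda^\zeta(s;s)=0$ a.e., then \eqref{ineq:h} holds for all $\eta$ at every $t\in\cT(z)$, and hence at almost every $t$.
\end{theorem}

\begin{theorem}\label{thm:u}
Let $G_0\preceq G$. If $\Lambda^x(s;s)=0$ and $\Sigma(s;s)\succeq0$ a.e., then \eqref{ineq:u} holds for all $v$ at every $t\in\cT(\Gamma)$, and hence at almost every $t$.
\end{theorem}

Theorem \ref{thm:h} is \cite[Theorem 3.1]{hpw} with the set of times made precise. Likewise, the choice $G_0=G-\nu$ in Theorem \ref{thm:u} gives \cite[Theorem 3.2]{hpw}, without the assumption $G\succeq\nu$. The choice $G_0=G$ is allowed for arbitrary $C^j$.

\begin{corollary}\label{cor:every}
There are no exceptional times in the following cases.
\begin{itemize}
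\item[(1)] If $\sum_jh^*_jC^j$ is deterministic, then $\cT(\Gamma)=[0,T)$.
\item[(2)] If $b=\sigma^j=0$, $h^*$ is deterministic, and $u^*=\alpha X^*$ with $\alpha$ bounded and deterministic, then $\cT(z)=\cT(\Gamma)=[0,T)$.
\end{itemize}
\end{corollary}

Part (1) applies when $C^j=0$. With $G_0=G$, it yields \cite[Corollary 3.3]{hpw} at every time. Part (2) covers the equilibria with state-dependent and control-dependent ambiguity aversion in \cite[Section 4]{hpw}.

\section{Examples of Exceptional Times}\label{sec:ex}

This section shows that neither theorem extends to every $t$. It is not used in their proofs. In both examples, $h^*$ and $\int_0^T|u^*_s|^4ds$ are bounded by constants. The controls are therefore admissible in the sense of \cite{hpw}, whichever family of equivalent measures is used there.

\subsection{An exceptional time for the adversary}

Let $T=2$ and $n=l=d=2$, and identify the state and control spaces with $\mathbb C$. Take $B=G=\nu=I$ and $\xi_{3,j}=\xi\ge0$. Let $x_0$ and all other coefficients be zero. Thus $dX_s=u_s\,ds$, and the objective is a penalized variance:
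\[
J(t,x_t;u,h)=\frac12\Big(\E^h_t|X_T|^2-|\E^h_tX_T|^2\Big)-\frac\xi2\,\E^h_t\int_t^T|h_s|^2ds .
\]
Define
\[
\phi_s=\int_0^sr^{-1/3}\big(\sgn(W_{2r})\,dW_{1r}+dW_{2r}\big),\qquad u^*_s=e^{i\phi_1}\id_{\{s>1\}},\qquad h^*=0 .
\]

\begin{proposition}\label{prop:h}
This pair satisfies the hypotheses of both Theorems \ref{thm:h} and \ref{thm:u}. At $t=0$ and $\eta=(1,0)'$, the quotient in \eqref{ineq:h} tends to $+\infty$.
\end{proposition}

\subsection{An exceptional time for the decision-maker}

Let $T=2$, $n=2$, $l=d=1$ and $x_0=0$. Consider
\[
dX_{1s}=\big(u_s\id_{\{s\le1\}}+X_{1s}\id_{\{s>1\}}\big)dW_s,\qquad dX_{2s}=s^{-1/5}dW_s,
\]
\[
J(t,x;u,h)=\frac12\E^h_t\int_t^Tu_s^2\,ds-x_2\,\E^h_t[X_{1T}].
\]
Here $R=1$ and $\mu_1x=(x_2,0)'$. The other weights in the objective vanish, and we take $G_0=G=\nu=0$. Standing Assumption \ref{assum} holds, and $X_2$ does not depend on the control. Let
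\[
\tau=1\wedge\inf\Big\{s:\Big|\int_0^sr^{-2/5}\sgn(X_{2r})\,dW_r\Big|+\int_0^sr^{-8/5}X_{2r}^4\,dr\ge1\Big\}.
\]
The second integral is finite because $\E X_{2r}^4=c\,r^{6/5}$. Hence $\tau>0$ a.s. Put
\[
\kappa_s=s^{-2/5}\sgn(X_{2s})\id_{\{s\le\tau\}},\qquad M_s=2+\int_0^s\kappa_r\,dW_r\in[1,3],
\]
and define $u^*_s=\kappa_sX_{2s}$ and $h^*_s=\id_{\{s>1\}}\log M_1$. By the choice of $\tau$, $\int_0^T|u^*_s|^4ds\le1$.

\begin{proposition}\label{prop:u}
This pair satisfies the hypotheses of Theorem \ref{thm:u}. At $t=0$ and $v=-1$, the quotient in \eqref{ineq:u} tends to $-\infty$.
\end{proposition}

\section{Conclusions}\label{sec:con}

The sufficient conditions of \cite{hpw} can be verified directly, because the terminal objective is concave in the measure and the whole objective is quadratic in the DM's control. They yield an equilibrium at almost every time, and at every time in the setting of Corollary \ref{cor:every}(2). For general open-loop controls, a player may still gain at an exceptional time, and that time can be the initial one. An equilibrium at a prescribed time therefore needs a further check, for which membership of $\cT(z)\cap\cT(\Gamma)$ is sufficient.

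\appendix
\section{Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:affine}]
Multiply \eqref{eq:px} and \eqref{eq:P} by $\zeta^*_t$. The three adjoint equations then depend on $t$ only through the vector $\theta_t$ in their terminal values. With $y=\theta_t-\theta_0$, linearity and uniqueness give
\begin{align*}
(p^\zeta,k^\zeta)(s;t)&=(p^\zeta,k^\zeta)(s;0)-(m_s'y,\,z_s'y),\\
\zeta^*_t\,(p^x,k^{x,j})(s;t)&=(p^x,k^{x,j})(s;0)-(\Psi_sy,\,\Theta^j_sy),\qquad \zeta^*_tP(s;t)=P(s;0).
\end{align*}
To apply (T3) here, multiply both sides by the indicator of $\{|y|+\zeta^*_t\le r\}\in\cF_t$ and let $r\to\infty$. Substitution into the definitions proves \eqref{eq:affine}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Applying (T4) to each path gives $\int_0^T\E[\hat a_t^2]\,dt<\infty$, which proves the first claim. For $t\in\cT(a)$,
\[
\frac1\eps\,\E_t\int_t^{t+\eps}|a_s||\chi_s|\,ds\le\E_t\Big[\hat a_t\sup_{t\le s\le t+\eps}|\chi_s|\Big].
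\]
The product on the right is integrable and decreases to zero as $\eps\downarrow0$. Dominated convergence proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:h}]
Fix $t\in\cT(z)$, and let $h=h^*+g$ with $g=\eta\id_{[t,t+\eps)}$. The state is still $X^*$, since \eqref{eq:state} does not involve $h$. As $\nu\succeq0$, we have the tangent-line inequality
\[
-\tfrac12\ang{\nu y,y}\le\tfrac12\ang{\nu m_t,m_t}-\ang{\nu m_t,y},
\]
with equality at $y=m_t$. Taking $y=\E^h_t[X^*_T]$ in \eqref{eq:obj} gives
\begin{equation}\label{eq:tangent}
J_t(u^*,h)\le\tfrac12\ang{\nu m_t,m_t}+\E^h_t\Big[p^\zeta(T;t)+\int_t^Tf(X^*_s,u^*_s,h_s,s)\,ds\Big].
\end{equation}
Since $\Phi^*\succeq0$, the integrand is at most $f^*_s-g_s'\Phi^*_sh^*_s$. Both bounds are equalities when $g=0$.

In terms of $W^h$, equation \eqref{eq:pz} reads $dp^\zeta=(g'k^\zeta-f^*)\,ds+(k^\zeta)'dW^h$. Insert this in \eqref{eq:tangent}, use (T2), and subtract the case $g=0$. The result is
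\begin{equation}\label{eq:hkey}
J_t(u^*,h)-J_t(u^*,h^*)\le\E_t\int_t^{t+\eps}\zeta^h(s;t)\,\ang{k^\zeta(s;t)-\Phi^*_sh^*_s,\eta}\,ds .
\end{equation}
On $[t,t+\eps]$, the density $\zeta^h(s;t)$ equals $Z_s:=\zeta^{h^*+\eta\id_{[t,T]}}(s;t)$, which does not depend on $\eps$. The hypothesis and \eqref{eq:affine} give
\[
k^\zeta(s;t)-\Phi^*_sh^*_s=k^\zeta(s;t)-k^\zeta(s;s)=z_s'(\theta_s-\theta_t).
\]
Now apply Lemma \ref{lem:max} with $a=z$ and $\chi=Z(\theta-\theta_t)$, which lies in $\cS^2$ because $Z,\theta\in\cS^4$. It shows that the right side of \eqref{eq:hkey} is $o(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:u}]
Fix $t\in\cT(\Gamma)$ and put $w=v\id_{[t,t+\eps)}$. The state under $u^*+w$ is $X^*+Y$, where
\[
dY=(AY+B'w)\,ds+\sum_j(C^jY+D^jw)\,dW_j,\qquad Y_t=0.
\]
We have $Y\in\cS^4$, and It\^o's formula with Gronwall's inequality gives $\E_t|Y_s|^2\le c|v|^2\eps$. Write $\delta=\E^*_t[Y_T]$ and $\Delta J=J_t(u^*+w,h^*)-J_t(u^*,h^*)$. Expanding the squares in \eqref{eq:obj} yields the identity
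\begin{align}
\Delta J={}&\E_t\int_t^T\zeta^*(s;t)\Big(\ang{\tilde Q(X^*+\tfrac12Y),Y}+\ang{\tilde R(u^*+\tfrac12w),w}\Big)ds\nonumber\\
&+\E_t\big[\zeta^*(T;t)\ang{GX^*_T-\theta_t+\tfrac12GY_T,Y_T}\big]-\tfrac12\ang{\nu\delta,\delta}.\label{eq:expand}
\end{align}
Since $G\succeq G_0$, the second expectation is at least $\E_t\ang{p^x(T;t)+\frac12P(T;t)Y_T,Y_T}$.

Let $N=BP+\sum_j(D^j)'(PC^j+K^j)$. This process lies in $L^2_\F$ and does not depend on $\eps$. Writing $\simeq$ for equality up to a stochastic integral, It\^o's product rule gives
\begin{align*}
d\ang{p^x,Y}&\simeq\Big(-\zeta^*(s;t)\ang{\tilde QX^*,Y}+\big\langle Bp^x+\textstyle\sum_j(D^j)'k^{x,j},w\big\rangle\Big)ds,\\
d\ang{PY,Y}&\simeq\Big(-\zeta^*(s;t)\ang{\tilde QY,Y}+\big\langle2NY+\textstyle\sum_j(D^j)'PD^jw,w\big\rangle\Big)ds,\\
d(\Psi'Y)&\simeq\Gamma'w\,ds.
\end{align*}
The omitted integrals are martingales by (T2) and H\"older's inequality, because the BSDE solutions lie in $\cS^2\times L^2_\F$, $Y\in\cS^4$ and $w\in L^4_\F$. The first two lines cancel the $\tilde Q$-terms in \eqref{eq:expand}, and the third identifies $\delta$:
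\begin{gather}
\Delta J\ge\E_t\int_t^{t+\eps}\big\langle\Lambda^x(s;t)+\tfrac12\Sigma(s;t)v+N_sY_s,\,v\big\rangle\,ds-\tfrac12\ang{\nu\delta,\delta},\label{eq:ukey}\\
\zeta^*_t\delta=\E_t\int_t^{t+\eps}\Gamma_s'v\,ds.\nonumber
\end{gather}
The terms with $N$ and $\delta$ are $o(\eps)$, since Cauchy--Schwarz gives
\[
\E_t\int_t^{t+\eps}|N_sY_s|\,ds\le c|v|\eps\Big(\E_t\int_t^{t+\eps}|N_s|^2ds\Big)^{1/2},\qquad
|\zeta^*_t\delta|^2\le|v|^2\eps\,\E_t\int_t^{t+\eps}|\Gamma_s|^2ds.
\]
Finally, the hypotheses and \eqref{eq:affine} give
\[
\Sigma(s;t)=\zeta^*(s;t)\Sigma(s;s)\succeq0,\qquad \zeta^*_t\Lambda^x(s;t)=\Gamma_s(\theta_s-\theta_t).
\]
Take the factor $|v|/\zeta^*_t$ outside $\E_t$ and apply Lemma \ref{lem:max} with $a=\Gamma$ and $\chi=\theta-\theta_t$. The $\Lambda^x$-term in \eqref{eq:ukey} is then $o(\eps)$, and \eqref{ineq:u} follows.
\end{proof}

\begin{remark}
The bounds \eqref{eq:hkey} and \eqref{eq:ukey}, and the estimates for $N$ and $\delta$, hold at every $t$. Moreover, (T1) gives $\E_t|\zeta^h(s;t)-\zeta^*(s;t)|^2\le c(s-t)$. By Cauchy--Schwarz, replacing $\zeta^h$ with $\zeta^*$ in \eqref{eq:hkey} therefore costs $o(\eps)$. Thus each theorem also holds at any other time at which $\E_t\int_t^{t+\eps}\Lambda(s;t)\,ds=o(\eps)$, with $\Lambda=\Lambda^\zeta$ or $\Lambda^x$ respectively. This is the property used tacitly at the end of the proofs in \cite{hpw}.
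\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:every}]
If $|a|$ is dominated by a process in $\cS^2$, then $\cT(a)=[0,T)$.

(1) Let $\psi$ solve the ordinary differential equation $\dot\psi=-(A+\sum_jh^*_jC^j)'\psi$ with $\psi_T=I$. It\^o's formula and (T3) show that $\Psi=\zeta^*\psi$ and $\Theta^j=h^*_j\zeta^*\psi$. Hence $|\Gamma|\le c\,\zeta^*$.

(2) Part (1) applies to $\Gamma$. Let $L$ solve $\dot L=-L\big(A+B'\alpha+\sum_jh^*_j(C^j+D^j\alpha)\big)$ with $L_T=I$. In the same way, $m=LX^*$ and the $j$th column of $z$ is $L(C^j+D^j\alpha)X^*$. Hence $|z|\le c|X^*|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:h}]
We have $X^*_T=e^{i\phi_1}$, and $\phi$ has quadratic variation $6s^{1/3}$. Thus $m_s=\exp(i\phi_s+3s^{1/3}-3)$ for $s\le1$, and $m_s=m_1$ afterwards. Since $|m_s|^2$ is deterministic, its martingale part vanishes, that is, $z_s'm_s=0$. The first-order adjoint processes are $p^\zeta(s;t)=\frac12-\ang{m_t,m_s}$ and $p^x(s;t)=m_s-m_t$. Consequently,
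\[
\Lambda^\zeta(s;t)=-z_s'm_t,\qquad\Lambda^x(s;t)=m_s-m_t,\qquad\Sigma(s;t)=0,
\]
and all three vanish on the diagonal.

Let $h=(1,0)'\id_{[0,\eps)}$ with $\eps\le1$. Then
\[
\phi_1=\int_0^1s^{-1/3}\sgn(W_{2s})\,dW^h_{1s}+U+V,
\]
where $U=\int_0^1s^{-1/3}dW_{2s}$ and $V=\int_0^\eps s^{-1/3}\sgn(W_{2s})\,ds$. Under $\q^h$, the process $W_2$ is a Brownian motion independent of $W^h_1$. Given $W_2$, the first integral is centered Gaussian with variance $3$. Since $U$ also has variance $3$ and $|V|\le\frac32\eps^{2/3}$,
\[
\E^h[X^*_T]=e^{-3/2}\,\E[e^{i(U+V)}]=e^{-3}+ie^{-3/2}\,\E[Ve^{iU}]+O(\eps^{4/3}).
\]
The standard normal variable $\beta=W_{2s}/\sqrt s$ has covariance $\rho_s=\frac32s^{1/6}$ with $U$, and it is independent of $U-\rho_s\beta$. Therefore, as $s\downarrow0$,
\[
\E[\sgn(W_{2s})e^{iU}]=ie^{-(3-\rho_s^2)/2}\,\E\sin(\rho_s|\beta|)\sim ie^{-3/2}\sqrt{2/\pi}\,\rho_s .
\]
Multiplying by $s^{-1/3}$ and integrating over $[0,\eps]$, we obtain
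\[
\E^h[X^*_T]=e^{-3}\big(1-\gamma\eps^{5/6}+o(\eps^{5/6})\big),\qquad\gamma=\tfrac95\sqrt{2/\pi}.
\]
Because $|X^*_T|=1$, it follows that
\[
J_0(u^*,h)-J_0(u^*,h^*)=\tfrac12\big(e^{-6}-|\E^hX^*_T|^2\big)-\tfrac12\xi\eps\sim e^{-6}\gamma\,\eps^{5/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:u}]
Note that $\zeta^*=1$ on $[0,1]$. Let $H_s=M_s$ for $s\le1$ and $H_s=\zeta^*_sM_1^{2-s}$ for $s>1$. This process is continuous, and $H_T=\zeta^*_T$. It satisfies $dH=\kappa\,dW$ on $[0,1]$ and $dH=-h^*H\,ds+h^*H\,dW$ on $(1,2]$. Hence $(H,0)'$ is the first column of $\Psi$, and \eqref{eq:px} is solved by $p^x(s;t)=-(X_{2t}/\zeta^*_t)(H_s,0)'$. Also $P=0$. Therefore
\[
\Lambda^x(s;t)=\kappa_s(X_{2s}-X_{2t}),\qquad\Sigma(s;t)=\zeta^*(s;t)>0,
\]
and the hypotheses of Theorem \ref{thm:u} hold.

At $t=0$ the state is zero, so only the running cost remains. For $v=-1$ and $\eps\le1$,
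\[
\eps^{-1}\big(J_0(u^{0,\eps,v},h^*)-J_0(u^*,h^*)\big)=\frac12-\frac1\eps\int_0^\eps\E[u^*_s]\,ds .
\]
For every $s$, the variable $s^{-3/10}X_{2s}$ is centered Gaussian with variance $5/3$. Moreover, $\p(\tau<s)\to0$ as $s\downarrow0$. Thus
\[
s^{1/10}\,\E[u^*_s]=\E\big[s^{-3/10}|X_{2s}|\id_{\{s\le\tau\}}\big]
\]
has a positive limit. It follows that $\E[u^*_s]\to\infty$, and the quotient tends to $-\infty$.
\end{proof}

\end{document}
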